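# How Far Do Tractable Forks Extend? A Dichotomy for Minor-Closed Classes of Polytrees with Mixed Domain Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork-decomposition heuristics rest on two tractable fragments of cost-optimal planning. Each is specified by a causal graph whose variables are marked as binary, of constant domain size, or unrestricted. We determine how far these fragments extend among polytrees. Consider any class of marked polytrees and forests that is closed under deleting nodes and arcs, shrinking domains, and bypassing nodes with one parent and one child. We identify seven families of obstructions. If the class avoids all obstructions of some size, then cost-optimal planning for it is polynomial. Otherwise it is not, provided that the constant domain bound is at least 13 and NP $\not\subseteq$ P/poly. The boundary is narrow. A ternary root may have any number of arbitrarily long binary chains below it, yet giving each chain one extra binary parent, which changes only once, makes the problem strongly NP-hard. For closed classes of acyclic causal graphs with a vertex cover of bounded size, we prove a second dichotomy, between polynomial and NP-hard, for every domain bound of at least 3.

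## 1. Introduction

Many admissible heuristics for cost-optimal planning are obtained by solving a simplified task exactly. Pattern databases and merge-and-shrink abstractions make this feasible by keeping the simplified task small. The *implicit abstractions* of Katz and Domshlak (2010) instead place it in a tractable fragment of planning. Their construction selects an acyclic subgraph of the causal graph and then shrinks the domains of some of its variables. Its natural targets are therefore fragments given by a graph structure together with a domain restriction *for each variable*. Katz and Domshlak supply two of them: forks with a binary root, and inverted forks with a sink of constant domain size. All other variables are unrestricted.

The reach of this approach depends on which further fragments exist. Without domain restrictions, essentially only graphs with components of bounded size are tractable (Chen & Giménez, 2010; Bäckström & Jonsson, 2013). With one restriction common to all variables, cost-optimal planning is polynomial for binary polytrees of bounded in-degree (Katz & Domshlak, 2008). It is also polynomial for polytrees of bounded domain size and bounded depth (Bäckström, Jonsson, & Ordyniak, 2018a, extending Aghighi, Jonsson, & Ståhlberg, 2015), and for certain other shallow acyclic graphs with bounded domains (Bäckström, Jonsson, & Ordyniak, 2018b). These results include neither of the two fork fragments. Closest to our question, Katz and Keyder (2012) proved that forks become NP-hard with a ternary root, and analyzed two further structures, semiforks and hourglasses. To the best of our knowledge, mixed domain restrictions have been examined only one structure at a time.

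Here we classify them for all polytrees at once. We call a variable *binary*, *small*, or *large* according to whether it has at most two values, at most a constant $b$ values, or more. We consider classes of graphs marked in this way that are closed under three elementary simplifications. Specifically,

1. We show that a closed class of polyforests is tractable if it avoids seven families of obstructions. Otherwise it is intractable, assuming $b\ge 13$ and NP $\not\subseteq$ P/poly. The tractable side contains both fork fragments, binary polytrees of bounded in-degree, and polytrees of bounded domain size and depth.

2. Four of the seven families correspond to known hardness results, and we prove hardness for the other three. The proof that the list is complete uses a new source of tractability. A constant number of counters summarizes the behavior of a small variable for *all* binary variables that depend on it alone, whatever their action costs.

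3. We give a second dichotomy, for closed classes of acyclic graphs with a vertex cover of bounded size, such as forks with several roots and sinks. It has four obstructions and gives ordinary NP-hardness for every $b\ge3$.

The lower bounds concern solving the abstract tasks exactly. They do not rule out fragments that also restrict the actions or the domain transition graphs.

## 2. Preliminaries

A *planning task* $\Pi=\langle V,A,I,G,cost\rangle$ has variables $v\in V$ with finite domains $\mathcal D(v)$, actions $A$ with nonnegative rational costs, an initial state $I$, and a partial assignment $G$ as its goal. The precondition and the effect of an action are partial assignments. We write $\|\Pi\|$ for the size of $\Pi$. The *causal graph* has an arc $(u,v)$, $u\ne v$, if some action affecting $v$ mentions $u$. A *polyforest* is an orientation of an undirected forest, and a *polytree* is a connected polyforest.

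All our causal graphs are acyclic, so each action affects one variable. We assume that every variable has at least two values. We also assume that every action has a precondition on the variable it affects and changes that variable. Copying and discarding actions achieves this in polynomial time without adding arcs.

A *walk* $\rho_v$ of $v$ is a sequence of actions affecting $v$ that, ignoring the other variables, is applicable from $I[v]$ and ends in $G[v]$ if that is specified. Its *value word* $\mathsf{val}(\rho_v)$ lists the $|\rho_v|+1$ values that it visits. For a parent $u$ of $v$, its *demand* $\mathsf{dem}_u(\rho_v)$ lists, in order, the preconditions of its actions on $u$.

A word $y$ *embeds* in a word $x$, written $y\sqsubseteq x$, if there are indices $i_1\le\dots\le i_{|y|}$ with $x_{i_j}=y_j$ for all $j$. Note that indices may repeat. The relation is transitive.

The following observation is standard in factored planning (Brafman & Domshlak, 2006; Katz & Domshlak, 2008).

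**Lemma 1** *Let the causal graph of $\Pi$ be a polyforest. Walks $(\rho_v)_{v\in V}$ can be merged into a plan if and only if $\mathsf{dem}_u(\rho_v)\sqsubseteq\mathsf{val}(\rho_u)$ for every arc $(u,v)$.*

**Proof:** Necessity is immediate. For sufficiency, order the variables so that each is adjacent to at most one earlier variable, and merge their walks in that order. The embedding on the arc between the new variable and its earlier neighbor prescribes an interleaving of their two walks in which the child's preconditions on the parent hold. Insert the new actions consistently with that interleaving. No other precondition relates the new variable to the earlier ones. □

## 3. Shapes and Obstructions

**Definition 1** *A **shape** is an acyclic digraph in which each node has one of the types binary $<$ small $<$ large. For a constant $b\ge3$, the shape of a task is its causal graph, with $v$ binary if $|\mathcal D(v)|=2$, small if $3\le|\mathcal D(v)|\le b$, and large otherwise.*

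**Definition 2** *A **minor** of a shape is obtained by repeatedly*

- *deleting a node or an arc,*
- *lowering the type of a node, or*
- ***bypassing** a node that has exactly one parent $u$ and exactly one child $w$, that is, replacing it by the arc $(u,w)$.*

*A class $\mathcal C$ of shapes is **closed** if it contains the minors of its members. By $\mathrm{OPT}(\mathcal C,b)$ we denote cost-optimal planning for the tasks whose shape is in $\mathcal C$.*

For unmarked graphs, a related closure condition was used by Bäckström and Jonsson (2013).

A *tail* below a node $w$ is a directed path of binary nodes whose first node is a child of $w$. An *$n$-driver* is a shape of one of three kinds:

- a single large node,
- a binary node with a large child, or
- a binary node with a tail of $n$ nodes.

The first node of a driver is its *head*. The three kinds are three ways of forcing a variable to change many times.

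**Definition 3** *For $n\ge2$, the **obstructions of order $n$** are the following polytrees.*

| Family | Shape |
|---|---|
| large fork | a large node with $n$ binary children |
| small fork | a small node with $n$ large children |
| funnel | an $n$-driver whose head has $n$ binary parents |
| chain | a directed path of $n$ small nodes |
| fence | small nodes $u_0,\dots,u_n$ and $n$ disjoint $n$-drivers of any kinds, the $i$-th head having parents $u_{i-1}$ and $u_i$ |
| spider | a small node with $n$ small children, each with a tail of $n$ nodes |
| barbed spider | a small node with $n$ binary children, each with a tail of $n$ nodes and an extra binary parent of its own |

**Theorem 1 (Polytree Dichotomy)** *Let $\mathcal C$ be a closed class of polyforest shapes.*

1. *If, for some $n$, the class $\mathcal C$ contains no obstruction of order $n$, then $\mathrm{OPT}(\mathcal C,b)$ is solvable in polynomial time for every $b$.*
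2. *Otherwise, for every $b\ge13$, $\mathrm{OPT}(\mathcal C,b)$ is not solvable in polynomial time unless* NP $\subseteq$ P/poly.

To illustrate, the following three classes are closed and contain no obstruction of sufficiently high order.

- Polyforests of bounded in-degree in which every node with a child is binary. This class includes both the forks with a binary root and the binary polytrees of bounded in-degree.
- Polyforests of bounded depth in which every large node has no parents and a bounded number of children. This class includes both the inverted forks with a small sink and the polytrees of bounded domain size and depth.
- Forests of out-trees whose roots are at most small and whose other nodes are binary. Here neither depth nor out-degree is bounded.

Deleting the extra parents from a barbed spider puts it in the third class. Sections 4–6 prove the theorem.

## 4. Hard Shapes

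Let $w$ be a binary variable with initial and goal value 0. A *round* of $w$ is a change up to 1 followed by a change down to 0. Giménez and Jonsson (2008, 2009) force many rounds by a tail with alternating goals. We need a variant in which some rounds can be bought off.

**Lemma 2** *Let $1\le N\le N'$ and $\gamma\ge0$. There is a tail of $2N'-1$ variables below $w$ with the following property. If $w$ makes $R$ rounds, then the goals of the tail are unachievable for $R<N$, and have optimal cost $\gamma\max\{0,N'-R\}$ for $R\ge N$.*

**Proof:** Number the tail from its end as $t_1,\dots,t_{2N'-1}$, and let $t_{2N'}=w$. Variable $t_j$ starts at 0, has goal $j\bmod2$, and can copy the value of $t_{j+1}$ for free. Let $k=2(N'-N)$. If $k>0$, then $t_k$ can also go up at cost $\gamma$, regardless of its parent.

Suppose that $t_j$ changes $c_j$ times and that the paid action is used $q$ times. We have $c_j\equiv j\pmod 2$. Thus $c_1\ge1$, and $c_{j+1}\ge c_j+1$ for $j\neq k$. If $k>0$, then $t_k$ makes at least $k/2$ rounds, and each unpaid round needs a round of $t_{k+1}$. In all cases, therefore, $c_{k+1}\ge2\max\{0,k/2-q\}+1$. It follows that $R\ge\max\{N,N'-q\}$.

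Conversely, let $R\ge N$ and $q=\max\{0,N'-R\}$. Let $t_j$ change $j$ times for $j\le k$, and $j-2q$ times for $k<j<2N'$. Pay for the first $q$ rounds of $t_k$. Every demand then embeds as Lemma 1 requires. □

Consequently, an $n$-driver of any kind can *force $N$ rounds* at no cost, provided $n\ge2N-1$. For a tail, take $N'=N$. A large child can count from 0 to $2N$, requiring $w=1$ and $w=0$ alternately. A large head can replace $w$ altogether: it counts from 0 to $2N$, using copies of the up actions and the down actions of $w$ alternately.

Two of our reductions use a *writer*. This is a variable $r$ with values $\{0,X,Y\}$ and with initial and goal value 0. It moves from 0 to $X$ or $Y$ at a cost $H$, and back for free. Its walk spells a word $W\in\{X,Y\}^*$ at cost $H|W|$.

We first collect the known cases, which are due in substance to Domshlak and Dinitz (2001), Giménez and Jonsson (2008, 2009), and Katz and Keyder (2012). We include short reductions where the exact node types matter.

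**Theorem 2 (Forks, Funnels, and Chains)** *Let $\mathcal C$ be closed. If it contains large forks, small forks, or funnels of every order, then $\mathrm{OPT}(\mathcal C,b)$ is NP-hard for $b\ge3$. If it contains chains of every order, then it is NP-hard for $b\ge5$.*

**Proof:** For large forks, we reduce from Vertex Cover. The root moves from an initial value to any vertex at cost 1, and back for free. For each edge, a binary leaf can reach its goal for free when the root is at an endpoint of that edge.

For small forks, we reduce from Shortest Common Supersequence over two letters, which is NP-complete (Räihä & Ukkonen, 1981). The root is a writer with $H=1$. For each input string $s$, a leaf must traverse a path of free actions with demand $s_1,0,s_2,0,\dots$. It can do so exactly when $s$ is a subsequence of $W$.

For funnels, one kind of driver occurs for infinitely many orders, and hence for all. Take a graph with edges $e_1,\dots,e_N$, and force $N$ rounds of the head. Its parents start at 0 and can only go up. They are a variable $x_v$ of cost 1 for each vertex $v$, and free variables $q_1,\dots,q_{2N}$. Say that it is *time $\tau$* if $q_1,\dots,q_\tau$ are 1 and the other $q_i$ are 0. The head goes up for free at time $2j-1$ if $x_v=1$ for an endpoint $v$ of $e_j$, and goes down for free at time $2j$. The times of its changes strictly increase, so $N$ rounds use all $2N$ times. The optimal cost is thus the size of a minimum vertex cover.

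Finally, Giménez and Jonsson (2009) proved that plan existence is NP-hard for tasks whose causal graph is a directed path and whose domains have size at most 5. □

Bäckström and Jonsson (2013) proved that fences are hard when the domains are unrestricted. We need small sources, and the sinks may be binary. We adapt the idea of Giménez and Jonsson (2009) of passing a truth assignment along the graph as a message.

**Theorem 3 (Fences)** *Let $\mathcal C$ be closed and contain fences of every order, and let $b\ge13$. If $\mathrm{OPT}(\mathcal C,b)$ is solvable in polynomial time, then* NP $\subseteq$ P/poly.

**Proof:** Take a CNF formula over $N$ variables. We work with words of $N$ bits in which exactly one bit carries a mark, either $-$ or $+$. A *transducer* is a finite automaton, with one initial and one final state, whose transitions each read one letter and write one letter. We use the following transducers, where $x$ ranges over bits and $\phi$ over marks.

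- *Start* has two states and four transitions. It copies one letter $x^-$ and then any number of unmarked bits.
- *Right* has states $q,q^-,q^+$, of which $q$ is initial and final. Its ten transitions are
$$q\xrightarrow{x/x}q,\qquad q\xrightarrow{x^\phi/x}q^\phi,\qquad q^\phi\xrightarrow{x/x^\phi}q.$$
It moves the mark one position to the right. *Left* is the same with reading and writing exchanged.
- *Test*$_a$, for $a\in\{0,1\}$, has one state. It rewrites $a^-$ to $a^+$ and copies the other five letters.
- *Check* has one state. It copies unmarked bits, rewrites $x^+$ to $x^-$, and cannot read $x^-$.

Form a sequence $T_0,\dots,T_m$ of transducers with $T_0=\textit{Start}$. For each clause, move the mark to the variable of each of its literals and apply the test for the satisfying value, and then apply *Check*. The sequence has polynomial length, and no transducer alters a bit. Hence the formula is satisfiable if and only if the $T_i$ have accepting runs of length $N$ in which each reads the word written by its predecessor.

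The values of the source $u_i$ are the states and the transitions of $T_i$, at most 13 in all. The variable must go from the initial state to the final state. It moves from a state to an outgoing transition at cost 1, and from there to the target state for free. The $i$-th head is forced to make $N$ rounds, and its actions are free. It can go up when $u_{i-1}$ and $u_i$ are at transitions and the first writes the letter that the second reads. It can go down when both are at states.

Different rounds use different visits to transitions, so each source pays at least $N$. If a plan costs $(m+1)N$, then each source makes exactly $N$ such visits, and the $j$-th round of each head uses the $j$-th visit of both its parents. This yields runs as above. Conversely, such runs yield a plan of cost $(m+1)N$ by Lemma 1.

To build the task within $\mathcal C$, the reduction needs only the kinds of the drivers in one fence of $\mathcal C$ of order at least $\max\{m,2N\}$. One such list serves all formulas of a given length, so it is polynomial advice. □

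The advice is unnecessary if these lists can be computed in polynomial time, for instance if all drivers are of one kind.

The spiders require a different idea. No message can pass from one leg to another, and the first variable of a leg has too few values to follow a given string. We show that a leg can nevertheless measure the *position* of a prescribed letter occurrence.

**Theorem 4 (Spiders)** *Let $\mathcal C$ be closed. If it contains barbed spiders of every order, then $\mathrm{OPT}(\mathcal C,b)$ is strongly NP-hard for $b\ge3$. If it contains spiders of every order, then it is strongly NP-hard for $b\ge4$.*

**Proof:** Take a Vertex Cover instance with vertices $1,\dots,m$ and bound $k$. Let
$$\pi_j=j(2m+1-j),\qquad T=\pi_m+1,\qquad T_Y=m,\qquad T_X=T-m .$$
Since $\pi_{j+1}-\pi_j=2(m-j)$, the pairs of positions $\{\pi_j,\pi_j+1\}$ are disjoint. Let $W^\circ$ be the word of length $T$ with $Y$ at positions $\pi_1,\dots,\pi_m$ and $X$ elsewhere. For a set $S$ of vertices, obtain $W_S$ from $W^\circ$ by exchanging the letters at $\pi_j$ and $\pi_j+1$ for every $j\notin S$.

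The root is a writer $r$, whose cost $H$ is fixed below. Once its word $W$ is chosen, the legs can be optimized independently by Lemma 1. For each $Z\in\{X,Y\}$, we add a *counting leg*. Its first variable goes up when $r=Z$ and down when $r=0$, both for free, and its tail forces $T_Z$ rounds. Thus $W$ must contain at least $T_Z$ letters $Z$.

*Probes.* Let $\bar Z$ be the letter other than $Z$. A *$Z$-probe of weight $\omega$* is a binary child $w$ of $r$ with an extra binary parent $p$. The variable $p$ starts at 0, has goal 1, and has a single free action, which sets it to 1. The variable $w$ has initial and goal value 0, and it goes

- up at cost $\omega$ if $p=0$ and $r\in\{X,Y\}$,
- up for free if $p=1$ and $r=\bar Z$, and
- down for free if $r=0$.

Suppose that $W$ has exactly $T_X$ letters $X$ and $T_Y$ letters $Y$, and let $\mathrm{pos}(Z,t)$ be the position of its $t$-th $Z$. We claim that, for $1\le t\le T_Z$,
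$$\text{the least cost of making at least } T_{\bar Z}+t \text{ rounds is }\ \omega\cdot\mathrm{pos}(Z,t). \tag{1}$$
Indeed, successive rounds use distinct letters of $W$, from left to right. At least $t$ of them use a $Z$, and these need $p=0$. The free rounds can therefore use only letters $\bar Z$ that follow the $t$-th $Z$, and there are $T_{\bar Z}+t-\mathrm{pos}(Z,t)$ of those. So at least $\mathrm{pos}(Z,t)$ rounds are paid. This bound is attained by using every letter up to the $t$-th $Z$, setting $p$, and using every later $\bar Z$.

*Order legs.* Let $\mu(\tau)=T+1-\tau$ for $1\le\tau\le T$, except that $\mu(\pi_j+1)=\mu(\pi_j)$ for each $j$. Then $\mu$ is nonincreasing, and its only ties are the pairs $\{\pi_j,\pi_j+1\}$. Let $M$ be a number fixed below. If position $\tau$ of $W^\circ$ holds its $t$-th $Z$, add a $Z$-probe of weight $M\mu(\tau)$ whose tail forces $T_{\bar Z}+t$ rounds, and write $\sigma(\tau)=\mathrm{pos}(Z,t)$.

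The map $\sigma$ is a permutation, and by Eq. 1 these legs cost $M\sum_\tau\mu(\tau)\sigma(\tau)$ in total. By the rearrangement inequality,
$$\sum_\tau\mu(\tau)\sigma(\tau)\ \ge\ B_0:=\sum_\tau\mu(\tau)\,\tau. \tag{2}$$
Equality holds exactly when $\sigma$ only exchanges tied positions, that is, when $W=W_S$ for some $S$.

*Vertex legs.* For each vertex $j$, add an $X$-probe of weight 1 that measures, in the same way, the occurrence of $X$ found at position $\pi_j+1$ of $W^\circ$. On $W_S$ it costs $\pi_j+1$ if $j\in S$, and $\pi_j$ otherwise.

*Edge legs.* For each edge $\{i,j\}$ with $i<j$, add a $Y$-probe of weight 1. Give it the tail of Lemma 2 with $N=T_X+i$, $N'=T_X+j$, and $\gamma=2m+1-i-j$. By Eq. 1, this leg costs
$$\min_{i\le t\le j}\big[\mathrm{pos}(Y,t)+\gamma(j-t)\big].$$
On $W_S$, the value $\mathrm{pos}(Y,t)$ is $\pi_t$ for $t\in S$ and $\pi_t+1$ otherwise. Moreover,
$$\pi_t+\gamma(j-t)=\pi_j+(t-i)(j-t).$$
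The last term vanishes at $t=i$ and $t=j$, and is at least 1 in between. Hence the leg costs $\pi_j$ if $S$ covers the edge, and $\pi_j+1$ otherwise.

Let $B_1$ be the sum of the terms $\pi_j$ over all vertex legs and edge legs. On $W_S$ these legs cost $B_1+|S|+U(S)$, where $U(S)$ is the number of edges that $S$ leaves uncovered. Set $M=B_1+k+1$ and $H=M(B_0+1)$, and consider the budget
$$HT+MB_0+B_1+k.$$
This is less than $H(T+1)$, so a plan within the budget writes at most $T$ letters. By the counting legs, it writes exactly $T_X$ letters $X$ and $T_Y$ letters $Y$. Its order legs cost less than $M(B_0+1)$, so Eq. 2 gives $W=W_S$ for some $S$, and then $|S|+U(S)\le k$. Conversely, every such $S$ gives a plan within the budget. Such an $S$ exists exactly when the graph has a vertex cover of size at most $k$.

All costs are polynomially bounded integers, and the shape of the task is a minor of a barbed spider. For spiders, replace the two variables $p$ and $w$ of each probe by their four-valued product. □

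An obstruction has minors of every lower order in its own family. Hence a closed class with obstructions of every order has them within a single family, and Theorems 2–4 prove the second part of Theorem 1.

## 5. Signatures

A binary variable has only one value word of each length, which is what makes forks with a binary root tractable. A small variable can have exponentially many. We now show that binary children with no other parent distinguish only polynomially many of them.

**Definition 4** *Let $x$ be a word over $\mathcal D(u)$, and let $P,Q\subseteq\mathcal D(u)$ be disjoint. Scan $x$ with a counter that starts at 0. Increment the counter if it is even and the letter is in $P$, or if it is odd and the letter is in $Q$. Let $\mathrm{alt}_{P,Q}(x)$ be its final value. The **signature** of $x$ is the vector of these $3^{|\mathcal D(u)|}$ numbers.*

Let $w$ be a binary variable whose only parent is $u$, and name its values so that $I[w]=0$. For $a\in\mathcal D(u)$, let $\alpha(a)$ and $\beta(a)$ be the least costs of moving $w$ up and down while $u=a$, with $\infty$ meaning that this is impossible. The least cost of $k$ changes of $w$ whose demand embeds in $x$ is
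$$F_w(x,k)=\min_{i_1\le\dots\le i_k}\big[\alpha(x_{i_1})+\beta(x_{i_2})+\alpha(x_{i_3})+\cdots\big].$$

**Theorem 5 (Signatures)** *If $x$ and $x'$ have the same signature, then $F_w(x,k)=F_w(x',k)$ for every binary variable $w$ whose only parent is $u$ and for every $k\ge 0$.*

**Proof:** We first use convexity to remove the constraint on $k$. We then evaluate the resulting problem by counting level crossings, as in Banach's classical formula for total variation.

Write $F(k)=F_w(x,k)$. This function is nondecreasing. We claim that
$$F(k-2)+F(k+2)\ge2F(k)\qquad(k\ge2). \tag{3}$$
Assume that the left side is finite, and take optimal index sequences $i_1,\dots,i_{k-2}$ and $j_1,\dots,j_{k+2}$. Put $i_{-1}=i_0=-\infty$ and $i_{k-1}=i_k=+\infty$. The two sequences
$$\big(\max\{j_t,i_{t-2}\}\big)_{t=1}^k\qquad\text{and}\qquad\big(\min\{j_{t+2},i_t\}\big)_{t=1}^k$$
are nondecreasing. Together they use exactly the original indices, each in a place of its original parity. This proves Eq. 3.

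Thus, for $\epsilon\in\{0,1\}$, the function $r\mapsto F(2r+\epsilon)$ is convex, and its finite values form an initial segment. Consequently,
$$F(2r+\epsilon)=\sup_{\lambda\in\mathbb R}\big[\lambda r+\Phi_\epsilon(\lambda)\big],\qquad\text{where}\quad\Phi_\epsilon(\lambda)=\inf_{s\ge0}\big[F(2s+\epsilon)-\lambda s\big].$$
It suffices to show that, for fixed $\alpha$, $\beta$, and $\lambda$, the signature determines $\Phi_0(\lambda)$ and $\Phi_1(\lambda)$.

The numbers $\mathrm{alt}_{\{a\},\emptyset}(x)$ determine which letters occur in $x$. If one of these letters has $\alpha(a)+\beta(a)<\lambda$, then both values are $-\infty$. Otherwise $\lambda-\beta(a)\le\alpha(a)$ for every letter of $x$, and two consecutive changes at the same index can be dropped without loss. Hence $\Phi_0(\lambda)=E_{|x|}$ and $\Phi_1(\lambda)=O_{|x|}$, where $E_0=0$, $O_0=\infty$, and
$$E_t=\min\{E_{t-1},\,O_{t-1}+\beta(x_t)-\lambda\},\qquad O_t=\min\{O_{t-1},\,E_{t-1}+\alpha(x_t)\}.$$
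Let $\Delta_t=O_t-E_t$. Step $t$ falls into one of three cases.

- If $\Delta_{t-1}>\alpha(x_t)$, then $\Delta_t=\alpha(x_t)$ and $E$ is unchanged.
- If $\Delta_{t-1}<\lambda-\beta(x_t)$, then $\Delta_t=\lambda-\beta(x_t)$ and $E$ decreases by $\Delta_t-\Delta_{t-1}$.
- Otherwise, nothing changes.

For a real $\theta$, let $P_\theta$ consist of the letters $a$ of $x$ with $\alpha(a)\le\theta$, and let $Q_\theta$ consist of those with $\lambda-\beta(a)>\theta$. These sets are disjoint. The statement "$\Delta_t\le\theta$" is false at $t=0$. A letter of $P_\theta$ makes it true, a letter of $Q_\theta$ makes it false, and other letters leave it as it is. Its truth value therefore changes exactly $\mathrm{alt}_{P_\theta,Q_\theta}(x)$ times. It changes from true to false at step $t$ exactly when $\Delta_{t-1}\le\theta<\Delta_t$. It follows that
$$E_{|x|}=-\int_{\mathbb R}\Big\lfloor\tfrac12\mathrm{alt}_{P_\theta,Q_\theta}(x)\Big\rfloor\,d\theta,\qquad \Delta_{|x|}=\inf\{\theta\mid \mathrm{alt}_{P_\theta,Q_\theta}(x)\text{ is odd}\},$$
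where $\inf\emptyset=\infty$. Both expressions depend on $x$ only through its signature. □

## 6. Tractable Shapes

Throughout this section, $n$ and $b$ are constants, and $\Pi$ is a task whose shape is a polyforest with no obstruction of order $n$ as a minor.

**Definition 5** *A node is **busy** if it is large, has a large descendant, or starts a directed path of $n$ arcs. Otherwise it is **calm**. A node is **simple** if it is binary and has exactly one parent, which is small. An arc $(u,v)$ is **heavy** if $u$ is not binary and $v$ is busy but not simple. The **cores** are the connected components of the graph formed by the heavy arcs on the busy, nonsimple nodes.*

Parents of busy nodes are busy, so both ends of a heavy arc lie in a core. Note also that every busy node can be turned into the head of an $n$-driver. To do so, keep one directed path witnessing that it is busy, lower types, and, if the path leads to a large node, bypass its inner nodes.

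**Lemma 3** *The following hold.*

1. *A large node has fewer than $n$ children.*
2. *A busy node has fewer than $n$ parents.*
3. *A directed path has fewer than $n$ nonbinary nodes.*
4. *A core has at most $(4n)^{2n^2}$ nodes.*

**Proof:** A violation of the first three claims would give, respectively, a large fork, a funnel, or a chain as a minor.

For the last claim, consider the busy, nonsimple children of a small node. Fewer than $n$ of them are large or have a large descendant, since otherwise there is a small fork. Each of the others starts a directed path of $n$ arcs, and is either small, or binary with a second parent. Having $n$ of the former would give a spider, and having $n$ of the latter would give a barbed spider. In each case the pieces used are disjoint because the graph is a polyforest. Together with claims 1 and 2, this shows that every node meets fewer than $4n$ heavy arcs.

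Now split a path of a core into maximal directed segments. Every heavy arc starts at a nonbinary node, so by claim 3 each segment has fewer than $n$ arcs. Suppose that the path has $n$ nodes at which two segments end, and take $n$ consecutive such nodes. Shorten their $2n$ segments to single arcs, and lower the $n+1$ starting nodes of these segments to small. The $n$ chosen nodes are busy, so we can turn them into heads of $n$-drivers. The drivers leave the path by outgoing arcs and are therefore disjoint. This gives a fence, a contradiction.

Hence the path has at most $2n$ segments and fewer than $2n^2$ arcs. The bounds on degree and path length give the claim. □

**Lemma 4** *There are a constant $\kappa$ and a number $K$ polynomial in $\|\Pi\|$ such that, if $\Pi$ is solvable, some optimal plan changes every calm variable at most $\kappa$ times and every variable at most $K$ times.*

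**Proof:** Take an optimal plan with the fewest actions, and let $\rho_v$ be its walks. Fix a variable $v$. For each distinct demand of its children, fix one embedding into $\mathsf{val}(\rho_v)$ and mark the positions used. If there are $L$ marks, they divide $\rho_v$ into at most $L+1$ pieces. No piece repeats a value. Otherwise, deleting the closed subwalk would preserve all embeddings, and Lemma 1 would give a shorter plan of no greater cost. Hence
$$|\rho_v|\le|\mathcal D(v)|\,(L+1). \tag{4}$$

Let $m_v$ be the greatest length of a walk of a child of $v$, or 0 if $v$ has no children. If $v$ is calm, then it has at most $b$ values, so $L\le m_v(b+1)^{m_v}$. Its children are calm, and the directed paths from it have fewer than $n$ arcs. Applying Eq. 4 at most $n$ times gives the constant $\kappa$.

For any $v$, we have $L\le|V|m_v$, and thus $|\rho_v|\le\|\Pi\|^2(m_v+1)$. For binary $v$, we have the stronger bound $|\rho_v|\le m_v+1$. Otherwise its last two actions could be deleted, because every binary word of length at most $m_v$ embeds in an alternating word of length $m_v+1$. By claim 3 of Lemma 3, induction from the sinks gives $K=|V|\cdot\|\Pi\|^{2n}$. □

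**Theorem 6 (Tractable Polytrees)** *For fixed $n$ and $b$, cost-optimal planning is polynomial for the tasks whose shape is a polyforest with no obstruction of order $n$ as a minor.*

**Proof:** Partition the variables into *blocks*: the cores, the single calm nodes, and the single busy simple nodes. Contracting the blocks leaves a forest. We give each block polynomially many *summaries*, each with a cost. A summary provides, among other things, a *supply word* $z_u$ for every variable $u$ of the block.

1. A summary of a calm node $v$ is a walk $\rho_v$ of length at most $\kappa$. Its cost is that of the walk. We set $z_v=\mathsf{val}(\rho_v)$, and $y_{uv}=\mathsf{dem}_u(\rho_v)$ for each parent $u$.

2. A summary of a busy simple node $v$ is a number $k_v\le K$ of changes that is consistent with the goal. Its cost is 0, and $z_v$ is the alternating word of length $k_v+1$ that starts with $I[v]$.

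3. Let $\kappa'=\kappa\cdot\max\{n,(b+1)^\kappa\}$. A summary of a core $C$ consists of
   - an alternating word $z_u$ of length at most $K+1$ for each binary $u\in C$,
   - a word $z_u$ of length at most $\kappa'$ for each other $u\in C$,
   - a signature $s_u$ with entries at most $K+1$ for each small $u\in C$, and
   - an alternating word $y_{pv}$ of length at most $K$ for each arc $(p,v)$ entering $C$. Such an arc is not heavy, so $p$ is binary.

   Its cost is the least total cost of walks for the variables of $C$ that meet the following conditions. They satisfy the condition of Lemma 1 on the arcs inside $C$. Each $z_u$ embeds in $\mathsf{val}(\rho_u)$, each $s_u$ is the signature of $\mathsf{val}(\rho_u)$, and each $\mathsf{dem}_p(\rho_v)$ embeds in $y_{pv}$. Summaries for which no such walks exist are discarded.

By Lemma 3, a core has a constant number of nodes and entering arcs, so it has polynomially many summaries. The cost of each is found by a shortest-path computation. A search state records

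- the values of the variables of $C$,
- the longest prefix of each $z_u$ embedded so far,
- the current signature of each small variable, which may not exceed $s_u$ in any entry, and
- a pointer into each word $y_{pv}$.

A pointer may advance for free, and an action with a precondition on $p$ requires that letter under the pointer. A search state thus has a constant number of components, each of polynomial range. We store the walks found.

Next we assign a cost to each arc $(u,v)$ between two blocks, as a function of their summaries. If $v$ is calm or lies in a core, the cost is 0 when $y_{uv}\sqsubseteq z_u$, and $\infty$ otherwise. If $v$ is busy and simple, then $u$ is a small node of a core. In that case the cost is $F_v(x,k_v)$, where $x$ is the value word of the stored walk of $u$. It is computed by dynamic programming over the position in $x$ and the number of changes.

The blocks form a forest. Hence dynamic programming finds, in polynomial time, a choice of summaries that minimizes the sum of all block and arc costs. It remains to show that this minimum is the optimal plan cost.

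Given a choice of finite cost, take the chosen walks of the calm nodes and the stored walks of the cores. For each busy simple node $v$, take a walk attaining $F_v(x,k_v)$. The condition of Lemma 1 holds by construction on the arcs inside cores and on the arcs into busy simple nodes. On every other arc,
$$\mathsf{dem}_u(\rho_v)\sqsubseteq y_{uv}\sqsubseteq z_u\sqsubseteq\mathsf{val}(\rho_u).$$
Thus the walks merge into a plan of the same cost.

Conversely, take the plan of Lemma 4. It directly provides summaries for the calm nodes and the busy simple nodes. For a core, let the $s_u$ be the actual signatures, and let each $y_{pv}$ be the actual demand with consecutive repetitions removed. For binary $u$, let $z_u=\mathsf{val}(\rho_u)$.

For nonbinary $u$, the word $z_u$ has to serve only the calm children of $u$. Their demands have length at most $\kappa$. There are fewer than $n$ distinct demands if $u$ is large, and at most $(b+1)^\kappa$ if $u$ is small. Embed each of them in $\mathsf{val}(\rho_u)$, and let $z_u$ be the subword on the positions used. Then $|z_u|\le\kappa'$.

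With these summaries, all tests $y_{uv}\sqsubseteq z_u$ succeed, and no block costs more than the plan spends on it. Finally, consider the arc into a busy simple node $v$. The stored walk of its parent has the same signature as the actual walk. By Theorem 5, the arc costs no more than the plan spends on $v$. □

This proves the first part of Theorem 1 and completes the dichotomy.

## 7. Back to Forks: Several Roots and Sinks

Besides being polytrees, forks and inverted forks have one node that meets all arcs. A second way to extend them is to allow a constant number of such nodes, and with them undirected cycles. Only one more obstruction appears. The *double fork* of order $n$ consists of two binary nodes with $n$ common large children.

**Theorem 7 (Bounded Vertex Cover)** *Let $\mathcal C$ be a closed class of shapes that all have a vertex cover of size at most a constant $c$, and let $b\ge3$. If, for some $n$, the class contains no large fork, small fork, double fork, or funnel of order $n$, then $\mathrm{OPT}(\mathcal C,b)$ is solvable in polynomial time. Otherwise it is NP-hard.*

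**Proof:** For hardness, only double forks are not covered by Theorem 2. In the reduction for small forks, replace the writer by binary variables $r_X$ and $r_Y$ that start at 0, go up at cost 1, and go down for free. Replace the precondition $r=Z$ by $r_Z=1$, and $r=0$ by $r_X=r_Y=0$. In any plan, the order in which the roots go up spells a common supersequence. Conversely, every common supersequence yields a plan whose cost is its length.

For tractability, find a vertex cover of size at most $c$. Group the other nodes by type, set of parents, and set of children, which gives at most $3^{c+1}$ groups. The *center* consists of the cover and of all groups with fewer than $n$ members, so it has constant size. The remaining nodes are *petals*, and no two of them are adjacent. Call a node *quiet* if it is not large and has no large descendant. Since every petal lies in a group of size at least $n$,

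- (a) no petal has a large parent, as there is no large fork;
- (b) every child of a petal is quiet, as there is no funnel; and
- (c) a large petal has at most one parent, and that parent is binary, by (a) and as there is no small or double fork.

For (b), note that by acyclicity a directed path from a child of a group avoids that group.

We claim that some optimal plan changes the quiet center variables only a constant number of times. Process the quiet center variables and the quiet groups of petals in reverse topological order. We maintain an optimal plan in which the actions of the processed variables form a constant number of contiguous *bursts*.

All children of the variables to be processed next have already been processed, so they do not act in the gaps before, between, and after the bursts. By deleting closed subwalks, we can ensure that each variable now being processed changes fewer than $b$ times per gap. For a center variable, this already maintains the invariant. For a group, fix a gap and record, for each petal, the sequence of joint values of its parents at its actions. By (a), there are only a constant number of such sequences. Choose one representative petal for each. Move the $j$-th action of every petal to directly after the $j$-th action of its representative. The plan remains valid and gains only a constant number of bursts. This proves the claim.

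We may therefore enumerate the sequence $a_1,\dots,a_q$ of actions on quiet center variables. These actions divide the plan into a constant number of *epochs*. By (b), no other center action has a precondition on a petal. Once the center's action sequence is fixed, the petals can be optimized independently, as in the fork algorithm of Katz and Domshlak (2010) and in decoupled search (Gnad & Hoffmann, 2018). Moreover, a petal need not repeat a value within an epoch.

The *digest* of an epoch consists of

- the set of words of length at most $b$ that embed in the epoch's sequence of joint values of the non-large center variables, and
- for each binary center variable, its first value in the epoch and its number of changes, capped at $\|\Pi\|$.

There are polynomially many digests, and a digest can be updated action by action. It determines which repetition-free action sequences a petal can execute in the epoch. For a non-large petal this follows from (a) and the first component, and for a large petal from (c) and the second.

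Now enumerate the digests of all epochs. The cheapest center sequence that realizes $a_1,\dots,a_q$ and these digests, and reaches the center's goals, is a shortest path over triples (center state, epoch, current digest). Preconditions on petals are ignored in this step.

The optimal cost of each petal is found by dynamic programming over the epochs, imposing the preconditions of $a_1,\dots,a_q$ on that petal at the boundaries. Within an epoch, we enumerate the sequences of fewer than $b$ actions if the petal is not large. If it is large, we search over pairs of a petal value and the number of parent changes used. The least total cost over all enumerated choices is the optimal plan cost, and the corresponding sequences merge into a plan. □

## 8. Summary

We asked which combinations of causal graph structure and per-variable domain restrictions can replace forks and inverted forks as exactly solvable abstract tasks. For closed classes of polyforests, seven obstructions give the answer, assuming $b\ge13$ and NP $\not\subseteq$ P/poly. For closed classes with a vertex cover of bounded size, four obstructions give the answer for every $b\ge3$, assuming P $\ne$ NP.

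In the polytree algorithm, an arc is easy for one of three reasons. Its parent may be binary, as in a tractable fork. Its child may change only a constant number of times, as in a tractable inverted fork. Or its child may be binary with a single small parent, so that signatures apply. The dichotomy shows that, under the assumptions above, the remaining arcs must form components of bounded size.

Several questions remain. Our algorithms work for every $b$, but the polytree lower bound is not complete for $3\le b\le12$. General acyclic shapes are not classified. Finally, the degrees of our polynomials grow quickly with $n$ and $b$, and we have not examined which of the new fragments admit databases fast enough for use in search.
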